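# Linear Speedup and Its Failure in Monotone Parallel Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone iteration in $n$ variables is run on $p$ processors, each updating one component per stage. We ask whether one schedule can combine the small total work of the best sequential order with the small number of stages of the Jacobi iteration. Up to constant factors, it can for the asymptotic rates of symmetric irreducible nonnegative matrices. It also can for monotone gradient iterations of convex costs, at fixed accuracy in the cost, given a monotone start and a fourfold tolerance. Without symmetry it cannot. A Bellman–Ford iteration started from zero can lose a factor of order $\sqrt n$, the largest possible. The asymptotic rates of nonnegative matrices realize, up to constants, every speedup curve permitted by the elementary bounds. Finally, for every $\eta>0$ there are sparse linear systems on which, at fixed accuracy, $p$ processors give a speedup of only $O(p^\eta)$ although the Jacobi speedup is $\Omega(p)$; here $p$ is a small power of $n$.

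## 1. INTRODUCTION.

Let $A$ be a nonnegative matrix, and suppose that the system $x=Ax+b$ is solved by updating some components of $x$ at each stage. With one processor, a well-chosen Gauss–Seidel order can save most of the work of the Jacobi iteration. With $n$ processors, updating every component at every stage is best. This was shown by Smart and White [1] for Gauss–Seidel orders, and by Tsitsiklis [2] for general schedules and monotone mappings. The case of fewer than $n$ processors was explicitly left aside in [2], and is the subject of this paper.

Let $T_p$ be the least number of stages in which $p$ processors can reach a prescribed accuracy. Monotonicity gives $T_p\ge\max\{T_1/p,\,T_n\}$. We ask whether

$$T_p=O(T_1/p+T_n), \tag{1}$$

that is, whether the speedup is linear until the Jacobi limit is reached. Brent [3] proved such a bound for any fixed computation. His theorem does not apply here, because $T_1$ and $T_n$ are attained by different computations.

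The closest result that we know is due to Gonzalez, Low and Guestrin [4], who obtained a bound of this form for belief propagation on chains. Speedup estimates for randomized coordinate descent [5] compare upper bounds for a particular method. Convergence rates for greedy orders are given in [6,7], and optimal scheduling for Markov chains is studied on small examples in [8]. We compare the best schedules for different values of $p$, with no restriction on how they are chosen.

Section 2 proves two versions of (1) under symmetry assumptions. One is for convex gradient iterations, with a factor $\ln(1/\epsilon)$ and with the tolerance $\epsilon$ relaxed to $4\epsilon$. The other is for the asymptotic rates of irreducible matrices, with an absolute constant. Section 3 shows that without symmetry the elementary bounds cannot be improved, either for nonlinear mappings or for the asymptotic rates of linear ones. The hardest case is that of linear iterations at fixed accuracy. There we show that almost the entire factor $p$ can be lost, with $p$ a small power of $n$, even if each update just averages two components.

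## 2. SPEEDUP RESULTS.

Let $f:\Re^n\to\Re^n$ be monotone with respect to the componentwise order. A *schedule* is a sequence of sets $U(t)\subset\{1,\ldots,n\}$. It generates the iterates

$$x_i(t+1)=\begin{cases}f_i\big(x(t)\big),& i\in U(t),\\ x_i(t),& i\notin U(t).\end{cases} \tag{2}$$

The schedule *uses $p$ processors* if $|U(t)|\le p$ for all $t$. We assume a *monotone start*, $x(0)\le f(x(0))$; the opposite inequality is treated symmetrically. Induction, as in [2], shows that $x(t)\le x(t+1)\le f(x(t))$. It also shows that later iterates can only increase if we raise the starting point, enlarge a set $U(t)$, or split a stage into several consecutive stages.

The error is measured by a function $g\ge0$ such that

$$g(x')\le g(x)\quad\text{whenever } x\le x'\le f(x'). \tag{3}$$

If the Jacobi iteration converges to $x^*$ from every point, the $\ell_1$ and $\ell_\infty$ distances to $x^*$ qualify. Let $T_p=T_p(\epsilon)$ be the least $t$ for which some schedule using $p$ processors has $g(x(t))\le\epsilon g(x(0))$. The preceding remarks give

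$$\max\{T_1/p,\ T_n\}\le T_p\le\min\{T_1,\ \lceil n/p\rceil T_n\}.$$

Writing $B=T_1/p+T_n$, we obtain

$$B/2\le T_p\le\min\{p,\ 2\sqrt n\}\,B. \tag{4}$$

**Assumption 1:** The monotone mapping $f$ has the form $f(x)=x-\nabla E(x)$, where $E$ is convex and differentiable and attains its minimum. The error is $g(x)=E(x)-\min E$.

Condition (3) then follows from convexity, since $E(x)\ge E(x')+\langle f(x')-x',\,x'-x\rangle$. The *greedy schedule*, or block Gauss–Southwell rule, updates the $p$ components with the largest residuals $f_i(x)-x_i$.

**Proposition 1:** Let Assumption 1 hold, let $x(0)\le f(x(0))$, and let $0<\epsilon<1/4$. The greedy schedule reduces the error to $4\epsilon g(x(0))$ in at most

$$32\left(\frac{T_1(\epsilon)}p+T_n(\epsilon)\right)\ln\frac1\epsilon$$

stages.

**Proof:** We first record two consequences of monotonicity. If a stage changes $x$ by $\Delta\ge0$, then $\langle f(x)-x,\Delta\rangle=\|\Delta\|_2^2$, and therefore

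$$E(x)-E(x+\Delta)=\int_0^1\langle f(x+s\Delta)-x-s\Delta,\ \Delta\rangle\,ds\ \ge\ \tfrac12\|\Delta\|_2^2. \tag{5}$$

Also, $\partial E/\partial x_i$ is nonincreasing in $x_j$ for $j\ne i$. Integrating along $(x''-x')^+$, once from $x'$ and once from $x'\wedge x''$, gives the familiar submodular inequality

$$g(x'\wedge x'')+g(x'\vee x'')\le g(x')+g(x''), \tag{6}$$

where $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

Let $y$ be a greedy iterate with $\gamma=g(y)>4\epsilon g(x(0))$. Take a sequential schedule attaining $T_1(\epsilon)$, run it from $y$, and call the result $x'$. Let $x''$ be the result of $T_n(\epsilon)$ Jacobi stages from $y$. Since $y\ge x(0)$, Eq. (3) shows that both points have error at most $\epsilon g(x(0))$. By Eq. (5) and the Cauchy–Schwarz inequality,

$$\|x'-y\|_1^2\le2T_1\gamma,\qquad \|x''-y\|_2^2\le2T_n\gamma.$$

The point $z=x'\wedge x''$ satisfies both bounds, because $y\le z\le x',x''$. Moreover, $g(z)\le\gamma/2$ by Eq. (6).

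Let $r=f(y)-y$, and let $\mu$ be the Euclidean norm of its $p$ largest components. Every other component is at most $\mu/\sqrt p$. Convexity gives

$$\gamma/2\le\langle r,z-y\rangle\le\mu\|z-y\|_2+\frac{\mu}{\sqrt p}\|z-y\|_1\le2\mu\sqrt{\gamma B}.$$

By Eq. (5), the next greedy stage reduces the error by at least $\mu^2/2\ge\gamma/(32B)$. Hence $\lceil32B\ln(1/(4\epsilon))\rceil\le32B\ln(1/\epsilon)$ stages suffice. **Q.E.D.**

For linear iterations we can also treat the limit of high accuracy, without the logarithm. Let $f(x)=Ax+b$, with $A\ge0$ and spectral radius $\rho(A)<1$. The error $e=x^*-x$ obeys Eq. (2) with $f(e)=Ae$, so that $e(t)=M(t)e(0)$ for a nonnegative matrix $M(t)$. Define

$$R_p=\sup\ \liminf_{t\to\infty}\left(-\frac1t\ln\|M(t)\|\right),$$

where the supremum is over schedules using $p$ processors. We may replace $\|M(t)\|$ by $\|M(t)y\|$ for any fixed positive vector $y$. Taking $y$ to be

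$$w=(I-A)^{-1}\mathbf 1$$

gives a monotone start. Thus $R_n=-\ln\rho(A)$, and

$$R_p\le R_{p'}\le\lceil p'/p\rceil R_p,\qquad p\le p'. \tag{7}$$

**Proposition 2:** Let $A$ be nonnegative, symmetric and irreducible, with $n\ge2$ and $\rho(A)<1$. Then, for every $p$,

$$\tfrac16\min\{pR_1,R_n\}\le R_p\le\min\{pR_1,R_n\}.$$

More precisely, if $c_i=\ln\big(w_i/(w_i-1)\big)$ and $W=\sum_i1/c_i$, then

$$R_1\le\frac2W,\qquad \frac1{R_p}\le\frac{3W}{2p}+\frac3{R_n}. \tag{8}$$

**Proof:** In view of Eq. (7), it suffices to prove Eq. (8). Note that $Aw=w-\mathbf 1>0$.

Define an even, nonnegative function $F$ by $F(0)=0$ and

$$F'(s)=2\int_0^1\sinh(\theta s)\,d\theta=\frac{2\cosh s-2}{s}.$$

Differentiating under the integral gives $F''>0$ and $F'''\le F''$. With $m_i=w_i(w_i-1)$, we have $m_iF'(c_i)=1/c_i$.

Start a sequential schedule from $e(0)=w$. Put $z_i=\ln(w_i/e_i)$ and

$$\Psi=\sum_i\frac{z_i}{c_i}+\sum_{i<j}A_{ij}w_iw_jF(z_i-z_j).$$

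Suppose that an update raises $z_i$ by $h\ge0$. Using the old values of $z$, let $d_j=z_i+h-z_j$, and let $\pi_j=A_{ij}w_j/(w_i-1)$. Then $\sum_j\pi_j=1$, and the update equation reads $\sum_j\pi_j\exp(d_j)=\exp(c_i)$.

Let $H(s)=F(s)-F(s-h)$. The second sum in $\Psi$ increases by at most $m_i\sum_j\pi_jH(d_j)$; the term $j=i$ may be included because $H(h)\ge0$. Since $H''\le H'$, the function $H(\ln s)$ is concave. Jensen's inequality, followed by the tangent inequality for $F$ at $-c_i$, bounds the increase by

$$m_i\big(F(c_i)-F(c_i-h)\big)\le m_iF'(c_i)(2c_i-h)=2-h/c_i.$$

Thus $\Psi$ increases by at most $2$ per update. After $t$ updates we have $\min_iz_i\le2t/W$, which proves $R_1\le2/W$.

For the second inequality, let $v>0$ be a Perron vector of $A$. Put $y_i=w_i^{2/3}v_i^{1/3}$, $\gamma=R_n/3$, and $k_i=1+\lfloor2c_i/(3\gamma)\rfloor$. By Hölder's inequality,

$$(Ay)_i\le y_i\exp(-2c_i/3-\gamma)\le y_i\exp(-\gamma k_i).$$

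In round $r=0,1,\ldots$, update all $i$ for which $k_i$ divides $r$, taking $p$ components at a time. If $e(0)=y$, then $e\le\exp(-\gamma r)y$ throughout round $r$. Indeed, an update of $i$ in that round gives $e_i\le\exp(-\gamma(r+k_i))y_i$, which suffices until its next update. The number of stages in the first $r$ rounds is at most

$$r+\frac1p\sum_i\left(\frac r{k_i}+1\right)\le r\left(1+\frac{3\gamma W}{2p}\right)+\frac np.$$

Divide by $\gamma r$ and let $r\to\infty$. **Q.E.D.**

The factor $2$ in Eq. (8) is a counterpart, for arbitrary schedules, of Varga's bound for cyclic orders [9]. The geometric mean of two test vectors is the device behind Kingman's convexity theorem [10].

## 3. IMPOSSIBILITY RESULTS.

The bounds in this section hold for all schedules, including those chosen with full knowledge of the solution. We begin with a limit on the progress made in one stage.

**Lemma 1:** Suppose that $m\ge1$ components of a vector $z$ are changed simultaneously. Suppose that every new value satisfies $z_i'\le z_j+1$ for all $j<i$, and $z_i'\le z_j+k$ for all $j$. Then $\sum_iz_i$ increases by at most $k+m-1$.

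**Proof:** Let $i_1<\cdots<i_m$ be the changed components. Add the inequality $z'_{i_1}\le z_{i_m}+k$ to the inequalities $z'_{i_l}\le z_{i_{l-1}}+1$, $l=2,\ldots,m$. **Q.E.D.**

**Proposition 3:** Let $n=k^2$, and consider the Bellman–Ford iteration

$$x_i:=\min\Big\{k,\ 1+\min_{j<i}x_j\Big\},\qquad x(0)=0,$$

where an empty minimum is infinite. The solution is reached by $n$ sequential updates, and also by $\sqrt n$ Jacobi stages. Every schedule using $\sqrt n$ processors needs at least $n/4$ stages to halve the $\ell_1$ or $\ell_\infty$ error.

**Proof:** The solution is $k\mathbf 1$. It is reached by updating in the order $1,\ldots,n$, and the Jacobi iterates satisfy $x_i(t)\ge\min\{k,t\}$. Halving the error requires $\sum_ix_i\ge nk/2$. By Lemma 1, each stage with $k$ processors adds less than $2k$ to this sum. **Q.E.D.**

Thus Eq. (4) is sharp up to a constant. The next result shows that Eq. (7) is, up to constants, the only restriction on the rates of nonnegative matrices.

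**Proposition 4:** Let $n$ be a power of two. Let $S$ be a nondecreasing function on the positive integers such that $S(1)=1$, $S(p)/p$ is nonincreasing, and $S(p)=S(n)$ for $p\ge n$. Put $\Lambda=\ln(2n)$. There is a nonnegative matrix $A$ of order at most $2n$, with $\rho(A)<1$, such that

$$\Lambda S(p)/10\le R_p\le8\Lambda S(p),\qquad\forall p\ge1.$$

**Proof:** Consider first a block of order $N$, with parameters $k\ge1$ and $\lambda\ge\ln(2N)$, whose entries are

$$A_{ij}=\frac{\exp(-\lambda)}{2N}\quad(j<i),\qquad A_{ij}=\frac{\exp(-k\lambda)}{2N}\quad(j\ge i).$$

Updating every component once, in any grouping, multiplies the maximum error by at most $\exp(-\lambda)$. Updating them one at a time in increasing order multiplies it by at most $\exp(-k\lambda)$, by induction on $i$.

On the other hand, the two kinds of entries are at least $\exp(-2\lambda)$ and $\exp(-2k\lambda)$. Starting from $e(0)=\mathbf 1$, we can therefore apply Lemma 1 to $z_i=-(\ln e_i)/(2\lambda)$. The rate of this block with $p$ processors is at most

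$$2\lambda\big(k+\min\{p,N\}\big)/N. \tag{9}$$

Let $\sigma$ be the largest power of two not exceeding $S(n)$, and put $\lambda=\Lambda\sigma$. For $s=1,2,4,\ldots,\sigma$, let $k_s$ be the least power of two with $S(k_s)\ge s$, and let $N_s=k_s\sigma/s$. Since $S(p)/p$ is nonincreasing, $k_{2s}\ge2k_s$. Hence the $N_s$ are nondecreasing powers of two, bounded by $n$.

For each distinct value of $N_s$, retain the smallest corresponding $s$. Let $A$ be the direct sum of the blocks $(N_s,k_s,\lambda)$ for the retained $s$. Its order is at most $2n$.

Given $p$, let $s$ be the largest power of two not exceeding $S(p)$. If $s=\sigma$, Eq. (9) for the first block gives $R_p\le4\Lambda s$. Otherwise $p<k_{2s}$, and some retained $s'\le2s$ has $s'/k_{s'}=2s/k_{2s}$. For that block, Eq. (9) gives

$$R_p\le2\Lambda(s'+ps'/k_{s'})\le8\Lambda s.$$

For the lower bound, note that $k_s<2p$. The blocks with $s'\le s$ have total order at most $2N_s\le4p\sigma/s$. Sweeping them with $p$ processors therefore costs at most $4/(\Lambda s)$ stages per unit decrease in the logarithm of the error. For a block with $s'>s$, sequential sweeps cost $1/(\Lambda s')$ stages per unit, and these costs sum to at most $1/(\Lambda s)$. Alternating the sweeps in the corresponding proportions gives $R_p\ge\Lambda s/5\ge\Lambda S(p)/10$. **Q.E.D.**

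For example, $S(p)=\max\{1,p/\sqrt n\}$, $p\le n$, reproduces the loss of order $\sqrt n$ with a linear iteration.

Proposition 4 says nothing about moderate accuracy, because it depends on contributions to the error that may be exponentially small. To obtain a result at fixed accuracy, we must make such contributions accumulate. The next lemma does this.

The lemma describes a particle passing through $K$ stations, where station $v$ is served at rate $u_v(t)$. The particle may need service at only a quarter of the stations. Nevertheless, no plan fixed in advance is likely to move it appreciably faster than one station per unit time. The reason is that rare delays separate the quantiles of its arrival time, and each quantile then needs its own service.

**Lemma 2:** Fix $q>1$ and $0<\delta<1$. The following holds for all sufficiently large $K$. Let $u_1,\ldots,u_K$ be deterministic nonnegative step functions on $[0,\infty)$ with $\sum_vu_v(t)^q\le1$. Let $0=\tau_0\le\tau_1\le\cdots\le\tau_K$ be random times on a finite probability space, adapted to a filtration $(\mathcal F_v)$. Suppose that each event

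$$G_v=\Big\{\int_{\tau_{v-1}}^{\tau_v}u_v(t)\,dt\ge1\Big\}$$

satisfies $\Pr(G_v\mid\mathcal F_{v-1})\ge1/4$. Then $\Pr\big(\tau_K>(1-\delta)K\big)\ge1/2$.

**Proof:** Put $T=(1-\delta)K$, and suppose that $\Pr(\tau_K\le T)>1/2$. Let $Q$ be the probability conditioned on this event, and let $\mathbb E$ denote expectation under $Q$.

The relative entropy of $Q$ with respect to $\Pr$ is less than $\ln2$. As in proofs of parallel repetition [11], this implies that few steps are much affected by the conditioning. Let $\beta_v$ be the $Q$-probability that $Q(G_v\mid\mathcal F_{v-1})<1/8$. The chain rule for relative entropy and Pinsker's inequality give $2(1/8)^2\sum_v\beta_v\le\ln2$. Thus $\sum_v\beta_v<23$. For every $\mathcal F_{v-1}$-measurable $Y$ with $0\le Y\le1$, we have

$$\mathbb E[Y1_{G_v}]\ge(\mathbb E[Y]-\beta_v)/8. \tag{10}$$

For $0<s\le1$, define the upper quantile

$$a_v(s)=\max\{a:Q(\tau_v\ge a)\ge s\}.$$

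It lies in $[0,T]$, is nondecreasing in $v$, and is nonincreasing in $s$. Choose the following constants, none of which depends on $K$:

$$L=\lceil256/\delta\rceil,\qquad \ell=\lceil2L/\delta\rceil,\qquad J=\lceil4L^{q-1}/\delta\rceil,$$

$$s_1=1,\qquad s_{j+1}=16^{-\ell}s_j/2.$$

Call $v$ *regular* if $v>\ell$ and $\beta_{v-\ell},\ldots,\beta_v\le s_{J+1}$. At most $\ell+23(\ell+1)/s_{J+1}$ indices are not regular. We take $K$ large enough that this number is at most $\delta K/8$.

Fix $j\le J$ and write $s=s_j$. We establish two properties.

(i) *For all but at most $\delta K/8$ regular indices $v$, there is an $a\in[a_{v-1}(s),a_{v-1}(s/2)]$ with $\int_a^{a+L}u_v\ge1$.*

Let $C_v$ be the maximum of $\mathbb E[Y\tau_v]$ over $0\le Y\le1$ with $\mathbb E[Y]=s$. Then $0=C_0\le C_1\le\cdots\le C_K\le sK$.

Let $Y_s$ equal $1$ where $\tau_{v-1}>a_{v-1}(s)$ and $0$ where $\tau_{v-1}<a_{v-1}(s)$. On the remaining event, give it the constant value that makes $\mathbb E[Y_s]=s$. This variable attains $C_{v-1}$. Define $Y_{s/2}$ in the same way. The difference $Y_s-Y_{s/2}$ is nonnegative, has mean $s/2$, and vanishes unless $\tau_{v-1}\in[a_{v-1}(s),a_{v-1}(s/2)]$.

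Suppose that a regular $v$ has no point $a$ as in (i). Then $\tau_v-\tau_{v-1}>L$ whenever $G_v$ occurs and $Y_s>Y_{s/2}$. By Eq. (10),

$$C_v-C_{v-1}\ge\mathbb E[Y_s(\tau_v-\tau_{v-1})]\ge L(s/2-\beta_v)/8\ge Ls/32.$$

There are at most $32K/L\le\delta K/8$ such indices, which proves (i).

(ii) *For all but at most $(1-\delta/2)K$ regular indices $v$, we have $a_{v-1}(s_{j+1})\ge a_{v-1}(s/2)+L$.*

Since $u_i\le1$, the event $G_i$ implies $\tau_i\ge\tau_{i-1}+1$. Apply Eq. (10) to the indicator of $\{\tau_{i-1}\ge a_{i-1}(s')\}$. It gives

$$a_i(s'/16)\ge a_{i-1}(s')+1\quad\text{whenever }\beta_i\le s'/2.$$

For regular $v$, we may use this $\ell$ times to obtain

$$a_{v-1}(s_{j+1})\ge a_{v-1-\ell}(s/2)+\ell. \tag{11}$$

The nonnegative differences $a_{v-1}(s/2)-a_{v-1-\ell}(s/2)$, $\ell<v\le K$, sum to at most $\ell T$. The number exceeding $(1-\delta/2)\ell$ is therefore at most $T/(1-\delta/2)\le(1-\delta/2)K$. For every other regular $v$, Eq. (11) and $\delta\ell/2\ge L$ give (ii).

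For each $j\le J$, at least $\delta K/4$ indices $v$ thus have both properties. For each such pair $(v,j)$, the interval $[a_{v-1}(s_j),a_{v-1}(s_{j+1})]$ contains an interval of length $L$ on which $\int u_v\ge1$. By Hölder's inequality, $\int u_v^q\ge L^{1-q}$ there. For fixed $v$, these intervals lie in $[0,T]$ and have disjoint interiors. Consequently,

$$T\ge\int_0^T\sum_vu_v(t)^q\,dt\ge J\,\frac{\delta K}4\,L^{1-q}\ge K,$$

a contradiction. **Q.E.D.**

We now apply the lemma at every level of a tree. Number the $n$ nodes of a complete $K$-ary tree of height $h$ in depth-first order, with each node preceding its descendants. The subtree rooted at $i$ is then an interval $D_i=\{i,\ldots,\nu(i)-1\}$. Consider the iteration

$$x_i:=\tfrac12\big(x_{i+1}+x_{\nu(i)}\big),\qquad i=1,\ldots,n, \tag{12}$$

where $x_{n+1}$ is fixed at $1$ and all other components start at $0$. The solution is $\mathbf 1$.

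**Proposition 5:** For every $\eta\in(0,1)$ there is an integer $K\ge4$ such that the following holds for all $h\ge1$. Put $P=2^h$, so that $P\ge(n/2)^{1/\log_2K}$.

a) One sequential sweep of $n$ updates solves (12) exactly.

b) Every $\lceil16n/P\rceil$ Jacobi stages reduce the maximum error by at least a half.

c) After $T$ stages of any schedule with

$$\sum_{t<T}|U(t)|^\eta<\frac n{2KP^\eta},$$

at least half of the components still have an error of at least $1/4$.

**Proof:** Choose $K\ge4$ from Lemma 2, with $q=1/\eta$ and $1-\delta=2^{-\eta}$. Note that $K^h\le n\le2K^h$. For a), use the order $n,n-1,\ldots,1$.

Consider the random walk that moves from $i$ to $i+1$ or to $\nu(i)$, with equal probabilities, and stops at $n+1$. A walk at $i$ always leaves $D_i$ by arriving at $\nu(i)$. If $i$ is not a leaf, the walk either leaves at once or crosses the subtrees of all $K$ children of $i$ in order.

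The expected number of moves needed to cross a subtree of height $m$ therefore satisfies $d_0=1$ and $d_m=1+(K/2)d_{m-1}$. Hence $d_m\le2(K/2)^m$. From any node other than the root, the walk reaches $n+1$ by crossing a succession of disjoint subtrees, at most $K$ of each height $m<h$. From every node, the expected number of moves is thus at most $8(K/2)^h\le8n/P$. Markov's inequality gives b).

For c), we use the random walk interpretation of relaxation methods [8,12]. List the sets $U(T-1),\ldots,U(0)$ as $V(1),\ldots,V(T)$, and let $V(t)$ contain all nodes for $t>T$. At stage $t$, let the walk move if its position belongs to $V(t)$, and wait otherwise. Expanding Eq. (2) shows that $x_i(T)$ is the probability that this walk, started at $i$, reaches $n+1$ within $T$ stages.

Define the *$i$-cost* of stage $t$ to be $|V(t)\cap D_i|^\eta$, and let $\kappa_m=(2^{-\eta}K)^m$. We prove the following statement by induction on the height $m$ of $i$:

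*If the walk is at $i$ at any given time, then, with probability at least $1/4$, the subsequent stages up to its arrival at $\nu(i)$ have total $i$-cost at least $\kappa_m$.*

For a leaf, the stage in which the walk moves has cost $1$.

Let $m\ge1$. The walk moves from $i$ at a stage determined by the schedule and the given time. With probability $1/2$ it moves to the first child. Condition on this event, and start a clock at the end of that stage. Give each later stage the duration $|V(t)\cap D_i|^\eta/\kappa_{m-1}$. If $i_1,\ldots,i_K$ are the children of $i$, set

$$u_v=\left(\frac{|V(t)\cap D_{i_v}|}{|V(t)\cap D_i|}\right)^\eta$$

during each stage of positive duration. Then $\sum_vu_v^q\le1$, and the integral of $u_v$ over a stage equals its $i_v$-cost divided by $\kappa_{m-1}$.

Let $\tau_v$ be the clock time at which the walk leaves $D_{i_v}$, and let $\mathcal F_v$ describe its history until then. The induction hypothesis and the Markov property give $\Pr(G_v\mid\mathcal F_{v-1})\ge1/4$. By Lemma 2, the total $i$-cost exceeds $2^{-\eta}K\kappa_{m-1}=\kappa_m$ with conditional probability at least $1/2$. This completes the induction.

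The subtrees of the first $K-1$ children of the root contain $(K-1)(n-1)/K\ge n/2$ nodes. A walk started at any of these must visit the last child and cross its subtree. Under the hypothesis of c), the first $T$ stages have total cost less than $n/(2KP^\eta)\le\kappa_{h-1}$. With probability at least $1/4$, the walk has therefore not finished. **Q.E.D.**

Fix $\epsilon<1/4$ and measure the error in the maximum norm. Every component must be updated, so $T_1=n$. With $p=P$, Proposition 5 gives

$$\frac{T_1}p+T_n=O\!\left(\frac np\right),\qquad T_p\ge\frac n{2Kp^{2\eta}}.$$

Since $\eta$ is arbitrary, the factor $p$ in Eq. (4) cannot be replaced by any smaller power of $p$, even for linear iterations at fixed accuracy. The subtrees entered by the walk form a one-dimensional fractal percolation in the sense of Mandelbrot [13].

## 4. APPLICATIONS.

A linear system with a symmetric, irreducible, nonsingular M-matrix can be scaled diagonally to the form $x=Ax+b$, with $A$ as in Proposition 2. The best rate on $p$ processors is then within an absolute constant of $\min\{p/W,\,-\ln\rho(A)\}$. Processors can thus be used efficiently until their number reaches the order of $-W\ln\rho(A)$. Since $w_i-1\le1/c_i\le w_i$, the quantity $W$ lies within $n$ of the sum of the entries of $(I-A)^{-1}$. From a monotone start, Proposition 1 also applies, with the error measured by the squared energy norm.

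The dual of a network flow problem with strongly convex arc costs has the form

$$E(x)=\sum_{(i,j)}q_{ij}(x_i-x_j)-\sum_ib_ix_i,$$

where each $q_{ij}$ is convex and has a Lipschitz derivative [14]. The mapping $x-\gamma\nabla E(x)$ is monotone if, at every node, the Lipschitz constants of the incident arcs sum to at most $1/\gamma$. If a dual optimum exists and the start is monotone, Proposition 1 applies to $\gamma E$. The greedy schedule needs no knowledge of the best sequential order.

For the Bellman–Ford algorithm, the answer depends on the initialization. Suppose that arc lengths are positive, that every node can reach the destination, and that all other distances start at infinity. Group the nodes by the least number of arcs on a shortest path to the destination. Updating these groups in order, each node once, gives $T_p\le T_1/p+T_n$ for exact termination. Proposition 3 shows that no comparable bound holds when the distances start at zero. Iteration (12) computes absorption probabilities, so the same difficulty arises in dynamic programming even when there is only one policy.

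We have counted every component update as one unit of work, and have ignored communication and the cost of selecting the components. Two quantitative questions remain open. We do not know whether the factor $\ln(1/\epsilon)$ in Proposition 1 can be removed by another schedule. Also, the constant $K$ in Proposition 5 is very large, so the loss proved there is only a small power of $n$. The worst loss for linear iterations at fixed accuracy lies between this power and $2\sqrt n$, and we have not determined its exponent.
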